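# Model-Free Learning for Reachability in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Undiscounted Q-learning converges for *reachability specifications* on Markov decision processes (MDPs) without non-terminal end components. Its speed is governed by a hitting time that can be exponential in the number of states. We show that this cost is not inherent to model-free learning. We present CutShift, a learner that keeps one number of logarithmic length per state-action pair, up to constant factors, and finds an $\varepsilon$-optimal policy on *every* finite MDP. Its samples and running time are polynomial in the size of the MDP, in $1/\varepsilon$, and in the inverse of the least transition probability $p$. No hitting time, mixing time or horizon appears, and the dependence on $p$ and $\varepsilon$ is optimal up to logarithms. The guarantee also covers parity objectives, hence all $\omega$-regular specifications, and multichain mean payoff. The learner stores Bellman gaps in place of values and updates whole sets of states at once. On a known MDP it becomes a deterministic planner that runs in polynomial time and near-linear space.

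## 1 Introduction

Reinforcement learning (RL) algorithms come in two kinds. A *model-based* learner estimates the transition probabilities of an unknown MDP and plans in the estimate. A *model-free* learner, such as Q-learning, keeps a few numbers per state-action pair and discards each sample after using it. For discounted rewards, this saving in memory costs only logarithmic factors in minimax sample complexity (Chen, Lu, and Zhang 2026).

Formal specifications come with no discount factor, and *reachability* is their basic case. Chang and Bansal (2026) prove that undiscounted Q-learning, which they call Quasar, converges when no end component contains a non-terminal state. In their analysis the Bellman operator contracts at rate $1-1/T_{\max}$, where $T_{\max}$ is the worst-case expected time to termination.

Two obstacles remain. End components make $T_{\max}$ infinite, and the standard way to collapse them needs the transition graph. More seriously, $T_{\max}$ can be exponential even without end components and with only fair coin flips. Q-learning then needs exponentially many samples (Section 5). The finite-sample bounds we know for other model-free learners are exponential there too.

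The second obstacle is not statistical. If every nonzero transition probability is at least $p$, polynomially many samples determine the model to small *relative* error, which is enough to approximate the values (Solan 2003; Chatterjee 2012). The known way to use this fact is to store the model and solve a linear program. Can a learner with the memory of a Q-table also run in polynomial time?

We show that it can. Our algorithm, CutShift, departs from Q-learning in two ways. First, it raises or lowers the value of a whole *set* of states by a common amount. Such a move passes through an end component, or a region that is almost one, without waiting for the process to leave it. The cuts of a single spanning tree always supply a useful set or certify the current policy. Second, it stores the *Bellman gaps* in floating point, in place of the values. These gaps can be exponentially small, but they only ever need to be updated to a modest relative accuracy, which samples can provide.

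Writing $m$ for the number of state-action pairs, our results are as follows.

1. On every finite MDP, for reachability, parity and mean payoff, an $\varepsilon$-optimal policy can be learnt with $\widetilde O(\mathrm{poly}(m)/(p\varepsilon^2))$ samples and time, in $\widetilde O(m)$ bits of memory (Theorem 3). For discounted objectives with normalized values, the cost is polylogarithmic in the horizon (Theorem 2).
2. The learner need not know $p$ (Corollary 4). On the fragment of Chang and Bansal, a variant is polynomial in the smaller of $1/p$ and $T_{\max}$ (Theorem 6).
3. A known MDP can be solved deterministically in polynomial time and $\widetilde O(m)$ bits of working space at once (Corollary 5).

To our knowledge, this is the first model-free learner for reachability with a polynomial bound in these parameters. The degree of the polynomial is large, and we have not optimized it.

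## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Markov Decision Processes.** An MDP has a set $\mathcal S$ of $n\ge2$ states, an initial state, and $m\ge n$ enabled state-action pairs. We write a pair as $i=(s_i,a_i)$ and its successor distribution as $P_i$. The least nonzero transition probability is $p_{\min}$, and $p\le p_{\min}$ denotes a lower bound on it. We make no assumption on end components. Throughout, $p,\varepsilon,\delta\in(0,1/2]$.

**Policies and Objectives.** Policies are stationary and may be randomized. We consider three objectives, each with a value $V^\pi(s)\in[0,1]$.

- *Reachability:* the probability of reaching a given set of absorbing targets.
- *Parity:* each pair has a known priority $c_i\in\{1,\dots,\kappa\}$, where we may assume $\kappa\le 2m$. The value is the probability that the least priority seen infinitely often is even.
- *Mean payoff:* the expected long-run average of known rewards $r_i\in[0,1]$.

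Reachability is the parity objective with priority $2$ on targets and $1$ elsewhere. Every $\omega$-regular specification becomes a parity objective on the product with a deterministic automaton, and $n$ and $m$ then refer to the product. For each objective, some deterministic policy attains the optimal value $V^*$ at all states (Puterman 1994; Chatterjee, Jurdziński, and Henzinger 2004). A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$ at every state.

**Reinforcement Learning.** The learner knows everything except $P$. It receives samples in *sweeps*. A sweep delivers, in arbitrary order, one fresh independent successor $s'\sim P_i$ for every pair $i$.

A simulator that accepts arbitrary pairs produces a sweep in $m$ calls. A learner that can only act and reset obtains a sweep by recording the first play of each pair, under any exploration policy that eventually plays them all. Appendix C does this in polynomial time whenever every state can be reached in polynomial expected time.

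We call a learner *model-free* if it stores $O(m)$ words of logarithmic length. Counting bits matters, since a model could be hidden in one long number.

### 2.2 Problem Setup

Without a numerical parameter such as $p$, no finite-sample guarantee for reachability is possible (Alur et al. 2022; Yang, Littman, and Carbin 2022). Our question is whether this one parameter suffices. *Is there a model-free learner for reachability on all finite MDPs whose samples and time are polynomial in $m$, $1/p$ and $1/\varepsilon$?*

We first solve an auxiliary problem.

**Definition 1 (Stopped problem).** Each pair has a known stopping probability $\lambda_i\in[\lambda,1/2]$, with $\lambda>0$, and a known payoff $r_i\in[0,1]$. When $i$ is played, the run stops with probability $\lambda_i$ and pays $r_i$. Otherwise it moves according to $P_i$. We write $U^\pi(s)$ for the expected payoff, and set $u^\pi=\sum_sU^\pi(s)$ and $u^*=\max_\pi u^\pi$.

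This is a discounted problem, so one deterministic policy is optimal at all states. Hence $u^\pi\ge u^*-\varepsilon$ implies that $\pi$ is $\varepsilon$-optimal for it. Our three objectives reduce to stopped problems with exponentially small $\lambda$ (Property 4). We therefore need a learner whose cost is polynomial in $\log(1/\lambda)$.

### 2.3 Related Work

Palasamudram et al. (2026) give a model-based asymptotic guarantee for reachability, and Chang and Bansal (2026) a model-free one without end components. The closest finite-sample result is the model-free learner of Brázdil et al. (2014). It handles general MDPs given $p$, but its bound grows with $p^{-n}$. Other guarantees for specifications are polynomial in a recurrence time or an expected distance (Perez, Somenzi, and Trivedi 2024; Svoboda, Bansal, and Chatterjee 2024).

The best model-free bounds for rewards are polynomial in the horizon or the bias span (Chen, Lu, and Zhang 2026; Zurek and Chen 2026). Like the parameters above, these can be exponential in $n$ when $p=1/2$. Horizon-free bounds (Zhang, Ji, and Du 2022) count episodes, each as long as the horizon. Cheng and Weare (2024) obtain polynomial bounds for rare events in Markov chains with least-squares temporal differences, which in the tabular case solve the empirical model.

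Value iteration is exponential even on a known MDP (Haddad and Monmege 2018). Chatterjee et al. (2025) make it subexponential for Markov chains and leave MDPs open. They also note that they know no linear-space algorithm based on linear programming. Liu, Nguyen, and Yang (2025) solve linear systems in linear space given exact entries, and linear programs in near-linear space when these are polynomially conditioned. Corollary 5 needs no conditioning. Its updates are set shifts, so it lies outside the Bellman-update model of Chatterjee et al.

Several ingredients of our algorithm are borrowed. A shift is potential-based shaping (Ng, Harada, and Russell 1999), and Mustafin et al. (2025) solve MDPs by repeatedly reshaping rewards. Joint updates of groups of states appear in adaptive aggregation (Bertsekas and Castañon 1989). Our policy is inverse-gap weighting (Abe and Long 1999), and our potential is the logarithmic barrier of interior-point methods, used for MDPs by Ye (2005). Updates along cuts appear in Laplacian and flow solvers (Henzinger et al. 2023; van den Brand et al. 2024). Relative perturbation bounds for Markov chains are classical (O'Cinneide 1993). What is new here is that tree cuts suffice for MDPs, and that the resulting iteration tolerates sampling error at any horizon.

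## 3 Algorithm

**Occupancies.** Represent stopping as a move to an extra vertex $\bot$. Put $K_i(\bot)=\lambda_i$ and $K_i(t)=(1-\lambda_i)P_i(t)$ for $t\in\mathcal S$. Let $y^\pi_i$ be the expected number of plays of $i$ under $\pi$, summed over all $n$ starting states. Among vectors that split each state's total according to $\pi$, it is the unique solution of

$$\sum_{i:\,s_i=t}y_i=1+\sum_iy_iK_i(t),\qquad t\in\mathcal S. \tag{1}$$

For $C\subseteq\mathcal S$ put $d_i(C)=\mathbf 1[s_i\in C]-K_i(C)$. Summing (1) over $t\in C$ gives

$$\sum_iy_i^\pi\,d_i(C)=|C|\qquad\text{for every policy }\pi. \tag{2}$$

Also $\sum_iy_i^\pi\lambda_i=n$ and $\sum_iy^\pi_i\lambda_ir_i=u^\pi$.

**Bellman gaps.** A value estimate $W:\mathcal S\to\mathbb R$ has gaps $g_i=W(s_i)-\lambda_ir_i-\sum_{t\in\mathcal S} K_i(t)W(t)$. The algorithm stores the gaps and the sum $v=\sum_sW(s)$, but not $W$. It starts from $W\equiv2$, that is, from $g_i=\lambda_i(2-r_i)$ and $v=2n$.

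A *shift* adds $h$ to $W$ on a set $C$. It adds $h\,d_i(C)$ to $g_i$ and $h|C|$ to $v$. By (2), exact shifts preserve the identity

$$\langle y^\pi,g\rangle=v-u^\pi\qquad\text{for every policy }\pi. \tag{3}$$

While the gaps are positive, (3) gives $v\ge u^*$. Any policy with small $\langle y^\pi,g\rangle$ is then nearly optimal. Our candidate is $\pi_g(a\mid s)\propto1/g_{(s,a)}$.

**The flow network.** Given positive gaps and a number $b>0$, define flows between distinct vertices of $\mathcal S\cup\{\bot\}$ by

$$f(s,t)=\sum_{i:\,s_i=s}\frac{K_i(t)}{g_i}\quad(s\in\mathcal S),\qquad f(\bot,t)=b .$$

The *weight* of an edge $\{s,t\}$ is $w(s,t)=f(s,t)+f(t,s)$. Let $\mathrm{out}(C)$ and $\mathrm{in}(C)$ be the total flows leaving and entering $C\subseteq\mathcal S$. Then

$$\mathrm{net}(C):=\mathrm{out}(C)-\mathrm{in}(C)=\sum_i\frac{d_i(C)}{g_i}-b|C|. \tag{4}$$

The network is never stored.

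**The learning algorithm.** The parameters are

$$\Lambda=\Big\lceil4\ln\frac{16m}{\lambda\varepsilon}\Big\rceil,\quad B=2m\Lambda,\quad \eta=\frac1{384n^4},\quad \Gamma=\frac{\eta}{96n},\quad R=\frac{2B}{\Gamma},$$

$$\xi=\frac{\varepsilon}{10^5n^3B},\quad \zeta=8n\eta\xi,\quad N=\Big\lceil\frac{12}{p\xi^2}\ln\frac{8mn^2R}{\delta}\Big\rceil .$$

A *batch* is $N$ sweeps. Each of $w(s,t)$, $\mathrm{out}(C)$, $\mathrm{in}(C)$ and $|d_i(C)|$ has the form $\alpha_0+\sum_{j,t}\alpha_{j,t}P_j(t)$, with nonnegative coefficients that the learner can compute. For example, if $s_i\in C$ then $d_i(C)=\lambda_i+(1-\lambda_i)P_i(\mathcal S\setminus C)$.

One accumulator estimates such a quantity. It starts at $\alpha_0$ and gains $\alpha_{j,t}/N$ whenever pair $j$ yields successor $t$. The sign of $d_i(C)$ is determined by whether $s_i\in C$.

> **Algorithm 1: CutShift**
>
> 1. Set $g_i\leftarrow\lambda_i(2-r_i)$ for all $i$, $v\leftarrow2n$, and $b\leftarrow B/(4n)$. Then repeat Lines 2–6.
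> 2. Grow a maximum spanning tree from $\bot$ by Prim's algorithm. When a vertex joins, use one batch to estimate its weights to all vertices still outside. For a tree edge $e$, let $\omega_e$ be its estimated weight and $C_e$ the set of states it separates from $\bot$.
> 3. With one batch, estimate $\mathrm{out}(C_e)$ and $\mathrm{in}(C_e)$ for all tree edges. Let $\nu_e$ be the first estimate minus the second.
> 4. **If** $|\nu_e|>\omega_e/(24n)$ for some $e$, pick one and set $h=\mathrm{sign}(\nu_e)\,\eta/\omega_e$. With one batch, obtain estimates $\hat d_i$ of $d_i(C_e)$. Set $g_i\leftarrow g_i+h\hat d_i$ for all $i$, and $v\leftarrow v+h|C_e|$.
> 5. **Else if** $b<4m/\varepsilon$, set $b\leftarrow2b$.
> 6. **Else** return $v$ and $\pi_g$.

So that its cost is bounded on every run, the algorithm stops with an arbitrary answer if Line 4 calls for more than $R$ shifts in total, or if some $|h\hat d_i|$ exceeds $g_i/2$. It doubles $b$ at most $\log_2(8m/\varepsilon)$ times. It therefore makes at most $2R$ iterations and uses at most $4nR$ batches.

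**Space complexity.** The learner holds the gaps, a tree, and one set of accumulators.

**Theorem 1 (Space complexity).** *Algorithm 1 can be implemented with $O(m)$ floating-point words of $O(\log(mN))$ bits, and $O(n)$ word operations per sample on average. Rounding contributes a relative error of at most $\xi/4$ to each estimate and at most $\zeta/4$ to each assignment of a gap. It contributes an absolute error of at most $\zeta$ to each update of $v$.*

## 4 Proof of Convergence

We call a batch *accurate* if every weight, in-flow, out-flow or $|d_i(C)|$ that it estimates is within a factor $1\pm\xi$ of the truth. Properties 1–3 assume that all batches are accurate and are otherwise deterministic. Full proofs are in Appendix A.

### 4.1 Balanced Cuts Certify the Policy

If $f$ conserved flow exactly, the numbers $1/(bg_i)$ would solve (1) and be the occupancies of $\pi_g$. Approximate conservation at single states is not enough, because a tiny imbalance can be amplified by the hitting time. Approximate conservation across the tree cuts is enough.

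**Property 1 (Balance).** *If the condition of Line 4 fails, then $\tfrac12\le b\,y_i^{\pi_g}g_i\le2$ for every pair $i$.*

The proof repairs the flow along the tree edges and applies the Markov chain tree theorem.

**Lemma 1 (Freidlin and Wentzell 1984, Ch. 6).** *Let $f\ge0$ be weights on ordered pairs of distinct vertices of a finite set, with strongly connected support. Let $\theta_f(t)$ be the sum, over spanning trees directed towards $t$, of the product of their edge weights. Then the solutions of*

$$z(t)\sum_{s\ne t}f(t,s)=\sum_{s\ne t}z(s)f(s,t)\qquad\text{for all }t \tag{5}$$

*are exactly the multiples of $\theta_f$.*

### 4.2 Unbalanced Cuts Give Progress

Let $\psi(z)=z-1-\ln z\ge0$. For a policy $\sigma$ of full support, define

$$\Psi_\sigma(g)=\sum_i\psi(b\,y_i^\sigma g_i).$$

**Property 2 (Progress).** *Suppose Line 4 selects $e$, and let $\tilde g_i=g_i+h\,d_i(C_e)$ be the exact shift. Then $|h\,d_i(C_e)|\le2n\eta\, g_i$ for all $i$, and $\Psi_\sigma(\tilde g)\le\Psi_\sigma(g)-\Gamma$ for every $\sigma$ of full support. Each gap actually stored is within a factor $1\pm\zeta$ of $\tilde g_i$.*

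The gain $\Gamma$ depends on $n$ alone. It takes the place of the contraction gap $1/T_{\max}$ in the analysis of Q-learning.

### 4.3 Stability under Sampling

Sampling errors are never corrected, so (3) holds only approximately. Define the *drift*

$$\Delta=\sup_\pi\big|\langle y^\pi,g\rangle-(v-u^\pi)\big|.$$

**Property 3 (Stability).** *The algorithm ends at Line 6, and $\Delta\le\varepsilon/4$ throughout the run.*

The reason is that $\langle y^\pi,g\rangle$ stays $O(n)$ for all policies at once. A gap can be large only at a pair that no policy plays often. A relative error $\zeta$ in the gaps therefore changes the drift by $O(n\zeta)$, however long the runs are.

### 4.4 Convergence

**Theorem 2.** *For every stopped problem, with probability at least $1-\delta$, Algorithm 1 returns $v$ and $\pi_g$ with $|v-u^*|\le\varepsilon$ and $u^{\pi_g}\ge u^*-\varepsilon$. It always uses $O(n^6m\Lambda)$ batches, and hence*

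$$O\!\left(\frac{n^{12}m^3\Lambda^3}{p\,\varepsilon^2}\log\frac{m\Lambda}{\delta}\right)\ \text{sweeps},\qquad \Lambda=O\Big(\log\frac{m}{\lambda\varepsilon}\Big).$$

Taking $\lambda_i=1-\gamma$ gives the normalized discounted objective, at a cost polylogarithmic in $1/(1-\gamma)$. This is consistent with the minimax lower bounds, whose instances have $p_{\min}$ of order $1-\gamma$.

### 4.5 From Stopped Problems to Specifications

Put $H=n/p^n$, and let $\beta$ be a power of two in $[\varepsilon/(18H),\,\varepsilon/(9H)]$. For mean payoff, take $\lambda_i=\beta$ and keep the rewards as payoffs. For parity, take $\lambda_i=\beta^{c_i}$ and $r_i=\mathbf 1[c_i\text{ is even}]$. This multi-discount reduction is known (Gimbert and Zielonka 2007). We need it in quantitative form.

**Property 4 (Reduction).** *For every deterministic policy $\pi$ and state $s$, $|U^\pi(s)-V^\pi(s)|\le\varepsilon/3$.*

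The resulting horizon is exponential, and Theorem 2 pays only for its logarithm. This gives our main result.

**Theorem 3.** *There is a learner that, given $p\le p_{\min}$, $\varepsilon$ and $\delta$, on any finite MDP with a reachability, parity or mean-payoff objective, returns a deterministic $\varepsilon$-optimal policy with probability at least $1-\delta$. Its number of sweeps and its running time are at most*

$$\frac{\mathrm{poly}\big(m,\log\frac1{p\varepsilon\delta}\big)}{p\,\varepsilon^2}.$$

*It stores $O(m)$ words of $O\big(\log\frac m{p\varepsilon}+\log\log\frac2\delta\big)$ bits.*

Running the learner in stages, as Palasamudram et al. (2026) do with a model-based one, removes its inputs.

**Corollary 4 (No parameters).** *There is a learner that is given none of $p,\varepsilon,\delta$, stores $O(m\log(mt))$ bits after $t$ sweeps, and has the following guarantee on every finite MDP. For all $\varepsilon$ and $\delta$, with probability at least $1-\delta$, every policy it holds after $\mathrm{poly}(m,1/p_{\min},1/\varepsilon,\log(1/\delta))$ sweeps is $\varepsilon$-optimal. Almost surely, its policy is exactly optimal from some time on.*

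**Corollary 5 (Planning).** *If $P$ is given as read-only input, a deterministic algorithm computes an $\varepsilon$-optimal policy for each objective in time polynomial in the input length and $\log(1/\varepsilon)$. It uses $O(m)$ words of $O\big(\log\frac m\varepsilon+\log\log\frac4{p_{\min}}\big)$ bits.*

## 5 Comparison with Q-Learning

Two standard examples put Theorem 3 in context.

**Q-learning is exponential.** Consider a lock with states $1,\dots,L$, each with one action. State $k$ moves to $k+1$ or to $1$ with probability $1/2$ each, and $L+1$ is the target. The initial state has two actions. *Enter* moves to state $1$. *Probe* moves to a sink with probability $1/2$ and otherwise to a uniformly random lock state. There is no non-terminal end component, $p_{\min}=1/(2L)$, and probing makes sweeps cheap even for a learner that can only act and reset.

Run undiscounted Q-learning from zero, with terminal values clamped and one update per sample of each sweep. Allow any step sizes in $[0,1]$ and any update order fixed in advance, including the backward order. Let $F_t(i)$ be the probability of reaching the target within $t$ steps, starting with pair $i$.

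After $t$ updates, $\mathbb E\,Q_t(i)\le F_t(i)$ for *enter* and for every lock pair. Indeed, each sample is independent of the table and each successor has one action. By induction, an update with step size $\alpha$ therefore has expectation at most $(1-\alpha)F_t(i)+\alpha F_{t+1}(i)\le F_{t+1}(i)$.

Reaching the target from state $1$ takes $L$ consecutive advances, so $\Pr[Q_t(\textit{enter})\ge1/2]\le2t\,2^{-L}$. The true value is $1$. Q-learning thus needs $\Omega(2^L)$ samples to approximate it, whereas the bound of Theorem 3 is polynomial in $L$.

**The factor $1/(p\varepsilon^2)$ is necessary.** Let $p\le1/5$ and $\varepsilon\le1/4$. Take one non-terminal state with two actions, each staying put with probability $1-4p$. One action moves to the target and to a sink with probabilities $2p(1+2\varepsilon)$ and $2p(1-2\varepsilon)$, and the other has these reversed.

The values of the actions differ by $2\varepsilon$, so a deterministic $\varepsilon$-optimal policy reveals which is which. One sample has Kullback–Leibler divergence $O(p\varepsilon^2)$ between the two labelings. By Pinsker's inequality, any learner that succeeds with probability $3/4$ needs $\Omega(1/(p\varepsilon^2))$ samples, whatever its memory.

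**Rare transitions.** A hitting-time bound is the better one when $T_{\max}$ is small and some irrelevant transition is extremely rare. Appendix B gives a variant of CutShift that is polynomial in this case too.

## 6 Conclusion

We have shown that the memory of a Q-table suffices to learn reachability, parity and mean-payoff objectives in polynomial time on all finite MDPs. The hitting time limits Q-learning, but it does not limit model-free learning. Our step sizes are chosen for the worst case, and we have not evaluated the algorithm empirically. The main open problem is to bring the exponent of $m$ close to that of model-based learning.

## A Omitted Proofs

The parameters satisfy $B\ge32m$, $R=73728\,n^5B$ and $n\zeta R=1536\,n^3B\xi<\varepsilon/60$. Hence

$$4\zeta B\le\Gamma/2,\qquad 12n\zeta(R+1)\le\varepsilon/4,\qquad 4\xi n^2\le 1/(48n). \tag{6}$$

**Proof of Theorem 1.** Prim's algorithm keeps, for each vertex, its heaviest estimated edge to the tree. A depth-first numbering of the finished tree decides membership in any $C_e$ in constant time. A batch uses at most $2m$ accumulators, and a sample affects at most $2n$ of them.

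Each shift changes each gap by a factor of at most $3$, and there are at most $R$ shifts. Thus $|\log g_i|=O(R+\Lambda)$, and exponents need $O(\log R)$ bits.

An estimate is a sum of $O(mN)$ nonnegative terms. The update $g_i+h\hat d_i$ suffers no cancellation, because $|h\hat d_i|\le g_i/2$. Every $C_e$ is crossed by an edge at $\bot$ of estimated weight at least $b/2\ge1$. So $\omega_e\ge1$, $|h||C_e|\le1$ and $|v|=O(n+R)$. Mantissas of $O(\log(mNR/\zeta))=O(\log(mN))$ bits therefore give the stated errors. $\square$

**Two facts about the tree.** Assume from now on that all batches are accurate. Line 2 estimates each edge exactly once, when its first endpoint joins. It therefore returns an exact maximum spanning tree for the estimated weights, and no edge crossing $C_e$ has estimated weight above $\omega_e$. Consequently

$$w(e)\ge\omega_e/2,\qquad w(s,t)\le2\omega_e\quad\text{for every edge }\{s,t\}\text{ crossing }C_e. \tag{7}$$

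At most $n^2$ edges cross $C_e$. Allowing for the rounding of the subtraction, (6) and (7) give

$$|\nu_e-\mathrm{net}(C_e)|\le2\xi\big(\mathrm{out}(C_e)+\mathrm{in}(C_e)\big)\le4\xi n^2\omega_e\le\frac{\omega_e}{48n}. \tag{8}$$

**Proof of Property 1.** By (7) and (8), every tree edge satisfies

$$|\mathrm{net}(C_e)|\le\frac{\omega_e}{16n}\le\frac{w(e)}{8n}.$$

One direction of $e$ carries flow at least $w(e)/2$. Increase or decrease that flow by $|\mathrm{net}(C_e)|$ so that the net flow out of $C_e$ becomes zero. No other tree edge crosses $C_e$, so these corrections do not interfere with one another.

Call the result $f'$. It is within a factor $1\pm1/(4n)$ of $f$ in every entry. The net flow out of a state equals the net flow out of its subtree minus the net flows out of its children's subtrees. So $f'$ conserves flow at every state, and hence also at $\bot$.

The flows $f$ and $f'$ have the same support. It is strongly connected, since every state has positive flow to and from $\bot$. The constant vector solves (5) for $f'$, so $\theta_{f'}$ is constant by Lemma 1. Every spanning tree has $n$ edges, so

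$$e^{-1/4}\le\Big(1+\frac1{4n}\Big)^{-n}\le\frac{\theta_f(t)}{\theta_{f'}(t)}\le\Big(1-\frac1{4n}\Big)^{-n}\le\frac43 .$$

As $\tfrac43e^{1/4}<2$, the solution $z=\theta_f/\theta_f(\bot)$ of (5) for $f$ has all entries in $[1/2,2]$.

At a state $t$, equation (5) reads

$$\sum_{i:\,s_i=t}\frac{z(t)\,(1-K_i(t))}{g_i}=b+\sum_{i:\,s_i\ne t}\frac{z(s_i)K_i(t)}{g_i}.$$

Thus $y_i=z(s_i)/(bg_i)$ solves (1). It splits each state's total according to $\pi_g$, so it equals $y^{\pi_g}$. Hence $b\,y_i^{\pi_g}g_i=z(s_i)\in[1/2,2]$. $\square$

**Proof of Property 2.** Write $C=C_e$ and $x_i=h\,d_i(C)/g_i$, so that $\tilde g_i=g_i(1+x_i)$.

Fix a state $s$. The sum $\sum_{i:s_i=s}|d_i(C)|/g_i$ is the total flow from $s$ to the other side of the cut. That side has at most $n$ vertices, so (7) bounds the sum by $2n\omega_e$. Therefore

$$\sum_{i:\,s_i=s}|x_i|\le2n\eta,\qquad\sum_ix_i^2\le n(2n\eta)^2=\frac{\eta}{96n}=\Gamma .$$

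The first inequality gives the first claim.

By (8), $\mathrm{net}(C)$ has the sign of $\nu_e$ and absolute value at least $\omega_e/(48n)$. So $h\cdot\mathrm{net}(C)\ge2\Gamma$. Now use (2), the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and (4):

$$\Psi_\sigma(\tilde g)-\Psi_\sigma(g)=bh|C|-\sum_i\ln(1+x_i)\le-h\cdot\mathrm{net}(C)+\sum_ix_i^2\le-\Gamma .$$

Finally, replacing $d_i(C)$ by $\hat d_i$ changes $\tilde g_i$ by a relative amount of at most $\xi|x_i|/(1-|x_i|)\le4n\eta\xi=\zeta/2$. With the rounding error $\zeta/4$, the total is at most $\zeta$. $\square$

**Proof of Property 3.** A *phase* is a maximal stretch of the run with constant $b$. We assign each phase a reference policy $\sigma$, used only in the analysis. In the first phase it is the uniform policy. In a later phase it is $\pi_g$ at the end of the preceding phase.

*Starting potentials.* In the first phase $b\ge1$, $y_i^\sigma\ge1/m$, $g_i\ge\lambda/2$ and $\langle y^\sigma,g\rangle\le2n(1+\zeta)$. So initially

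$$\Psi_\sigma(g)\le\frac B2(1+\zeta)-m+m\ln\frac{2m}\lambda\le\frac B2+m\ln\frac{2m}\lambda .$$

At the start of a later phase, Property 1 and the doubling of $b$ give $b\,y_i^\sigma g_i\in[1,4]$. Hence $\Psi_\sigma(g)\le2m$. The starting potentials of all phases therefore sum to at most

$$\frac B2+m\ln\frac{2m}\lambda+2m\log_2\frac{8m}\varepsilon\le\frac B2+m\Lambda=B. \tag{9}$$

*Number of shifts.* Suppose that $\Psi_\sigma(g)\le B$ before a shift. By Property 2, $\Psi_\sigma(\tilde g)\le B$ as well. Since $z\le2\psi(z)+2$ for all $z>0$,

$$b\,\langle y^\sigma,\tilde g\rangle\le2B+2m. \tag{10}$$

The stored gaps are $g_i'=\tilde g_i(1+e_i)$ with $|e_i|\le\zeta$. By (10) and (6),

$$\Psi_\sigma(g')-\Psi_\sigma(\tilde g)=\sum_i\big(b\,y_i^\sigma\tilde g_ie_i-\ln(1+e_i)\big)\le\zeta(2B+2m)+2\zeta m\le4\zeta B\le\frac\Gamma2 .$$

So the shift lowers the potential by at least $\Gamma/2$. By induction, $\Psi_\sigma\le B$ always holds, and (10) holds at every shift. The potential is nonnegative, so (9) allows at most $2B/\Gamma=R$ shifts. Property 2 also gives $|h\hat d_i|\le g_i/2$. Hence the algorithm never stops early, and it ends at Line 6.

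*Drift.* Initially $\Delta\le2n\zeta$, from rounding alone. An exact shift leaves $\Delta$ unchanged, by (2). Suppose that $\Delta\le\varepsilon/4$ before a shift. Since $b\ge B/(4n)$ and $B\ge32m$, inequality (10) gives $\langle y^\sigma,\tilde g\rangle\le9n$. Then for every policy $\pi$,

$$\langle y^\pi,\tilde g\rangle\le\langle y^\sigma,\tilde g\rangle+|u^\pi-u^\sigma|+2\Delta\le11n .$$

All terms of $\langle y^\pi,\tilde g\rangle$ are nonnegative. Replacing $\tilde g$ by $g'$ therefore changes it by at most $11n\zeta$. Rounding $v$ adds at most $\zeta$. So a shift increases $\Delta$ by at most $12n\zeta$. By induction and (6), $\Delta\le12n\zeta(R+1)\le\varepsilon/4$ throughout. $\square$

**Proof of Theorem 2.** Fix a batch and a transition of positive probability. By the multiplicative Chernoff bound, its empirical frequency is within a factor $1\pm\xi/2$ of its probability, except with probability $2\exp(-Np\xi^2/12)$. Transitions of probability zero never occur.

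Take a union bound over $mn$ transitions and $4nR$ batches. With probability at least $1-\delta$, all frequencies have this accuracy. Every estimate is a nonnegative combination of frequencies and a constant, rounded to relative error $\xi/4$. So on this event all batches are accurate.

At Line 6 we have $b\ge4m/\varepsilon$, and Property 1 gives $\langle y^{\pi_g},g\rangle\le2m/b\le\varepsilon/2$. Also $\langle y^\pi,g\rangle\ge0$ for every $\pi$. Property 3 now yields

$$v-\tfrac34\varepsilon\le u^{\pi_g}\le u^*\le v+\tfrac14\varepsilon .$$

The number of sweeps is at most $4nRN$, which is the stated bound. $\square$

**Proof of Property 4.** The policy $\pi$ induces a Markov chain whose nonzero probabilities are at least $p$. If a set is reachable from every state of a closed set, the chain hits it within any $n$ steps with probability at least $p^n$. It therefore hits it within $H$ steps in expectation.

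Run the chain forever and toss the stopping coins alongside it. Every $\lambda_i$ is at most $\beta$. So the run stops before entering a bottom strongly connected component with probability at most $\beta H$. The value $V^\pi(s)$ is the expectation of $V^\pi$ at the entry state. Since $3\beta H\le\varepsilon/3$, it suffices to show $|U^\pi-V^\pi|\le2\beta H$ on each bottom component $X$.

*Parity.* Let $k$ be the least priority played in $X$. Then $V^\pi=\mathbf 1[k\text{ is even}]$ on $X$. Let $E$ be the largest expected number of plays until stopping, over starting states in $X$. A pair of priority $k$ is played within $H+1$ expected steps, and it stops the run with probability $\beta^k$. Thus $E\le H+1+(1-\beta^k)E$, which gives $E\le2H/\beta^k$. The run stops at a larger priority with probability at most $\beta^{k+1}E\le2\beta H$. Otherwise it pays exactly $V^\pi$.

*Mean payoff.* Let $\mu$ be the stationary distribution on $X$. Averaging $U^\pi=\beta r+(1-\beta)P^\pi U^\pi$ against $\mu$ shows that the $\mu$-average of $U^\pi$ is the mean payoff on $X$. For $s,t\in X$, the chain started at $s$ reaches $t$ before stopping, except with probability at most $\beta H$. So $|U^\pi(s)-U^\pi(t)|\le\beta H$, and the claim follows. $\square$

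**Proof of Theorem 3.** Form the stopped problem of Section 4.5. It has $\log(1/\lambda)=O(\kappa n\log(n/(p\varepsilon)))$.

We fix the action of one state at a time. For each action at the current state, run Algorithm 1 on the MDP restricted to that action and to the earlier choices. Use accuracy $\varepsilon'=\varepsilon/(6n)$ and failure probability $\delta/m$. Keep the action with the largest returned $v$.

There are $m$ runs, and all succeed with probability at least $1-\delta$. Each choice then lowers the optimal total value by at most $2\varepsilon'$, because some deterministic policy is optimal in each restricted MDP. The final deterministic policy $\pi$ thus has $u^\pi\ge u^*-\varepsilon/3$.

Let $\pi^*$ be a deterministic optimal policy for the original objective. By Property 4, at every state,

$$V^\pi\ge U^\pi-\tfrac\varepsilon3\ge U^{\pi^*}-\tfrac{2\varepsilon}3\ge V^*-\varepsilon .$$

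The runs reuse the same memory, so the resource bounds follow from Theorems 1 and 2. $\square$

**Proof of Corollary 4.** In stage $k\ge1$, run the learner of Theorem 3 with $p=\varepsilon=2^{-k}$ and failure probability $\delta_k=2^{-2^k}$. Meanwhile hold the policy of the last completed stage. Stage $k$ takes between $2^k$ and $\mathrm{poly}(m,2^k)$ sweeps and uses words of $O(k+\log m)$ bits, whether or not its guess for $p$ is valid.

Let $k_0$ be the first stage with $2^{-k_0}\le\min(p_{\min},\varepsilon)$ and $2\delta_{k_0}\le\delta$. All stages from $k_0$ on succeed with probability at least $1-\delta$, which proves the first claim. By the Borel–Cantelli lemma, almost surely only finitely many stages fail. There are finitely many deterministic policies, so for large $k$ every $2^{-k}$-optimal one is optimal. $\square$

**Proof of Corollary 5.** Replace each batch by one pass over the input that adds $\alpha_{j,t}P_j(t)$ to the accumulators. Each sum has $O(mn)$ nonnegative terms. As in Theorem 1, words of $O(\log(mR/\zeta))$ bits make every pass an accurate batch. The proofs of Theorems 2 and 3 then apply with no randomness. The number of passes is polynomial in $m$, $\log(1/p_{\min})$ and $\log(1/\varepsilon)$. $\square$

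## B Rare Transitions

For $\tau\le1/(2n)$, let $P^\tau$ be obtained from $P$ by deleting all transitions of probability below $\tau$ and renormalizing each row. For $\rho\le1/(2n)$, call the MDP *$(\rho,\varepsilon)$-stable* if, for every $\tau\le\rho$, passing to $P^\tau$ changes the value of every deterministic policy by at most $\varepsilon$ at every state.

Stability is trivial when $\rho\le p_{\min}$. For reachability without non-terminal end components, it also holds when $\rho\le\varepsilon/(nT_{\max})$. Indeed, each row changes by at most $n\tau$ in total variation. Coupled runs therefore separate before termination with probability at most $n\tau T_{\max}$. On that fragment we may thus take $\rho=\max\{p_{\min},\varepsilon/T_{\max}\}/(2n)$.

**Theorem 6.** *Given $\rho,\varepsilon,\delta$, a model-free learner returns a $3\varepsilon$-optimal policy on every $(\rho,\varepsilon)$-stable MDP with probability at least $1-\delta$. It uses $\mathrm{poly}(m,1/\rho,1/\varepsilon,\log(1/\delta))$ sweeps and time.*

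*Proof.* We simulate the learner of Theorem 3, with $p=\rho/2$, on $P^\tau$ for a suitable $\tau\in[\rho/2,\rho]$. Let $\xi$ be the finest batch accuracy it requires.

Divide $[\rho/2,\rho)$ into $3(mn+1)$ half-open intervals of equal length $\ell$, and put $\alpha=\min\{\ell/5,\xi\rho/20\}$. To *read* a row $P_i$, count fresh successors of $i$ in $n$ counters, which are reused for the next row. We make polynomially many readings. By Hoeffding's inequality, polynomially many sweeps per reading put all frequencies within $\alpha$ of the truth, with total probability at least $1-\delta$. Assume this event.

For each interval in turn, read all rows, and accept the first interval that contains no frequency. There are at most $mn$ true probabilities, so some three consecutive intervals contain none. The middle one passes the test, so some interval is accepted.

Let $\tau$ be its midpoint. Every true probability is at distance at least $\ell/2-\alpha>\alpha$ from $\tau$. In each later reading, the frequencies above $\tau$ therefore belong exactly to the transitions kept in $P^\tau$. They have relative error at most $\xi/10$, and at most $\xi/2$ after renormalization.

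Reading the rows one after another thus implements an accurate batch for $P^\tau$, as in Corollary 5. The resulting policy is $\varepsilon$-optimal for $P^\tau$. By stability it is $3\varepsilon$-optimal for $P$. $\square$

## C Collecting Sweeps from Episodes

Suppose the learner can only act from its current state or reset. Treat the reset as an extra action, so that there are at most $2m$ pairs. Let $D\ge1$ be an integer such that every state can be reached from every other within $D$ expected steps, under a suitable policy. In the lock of Section 5, $D=O(L)$ while $T_{\max}\ge2^L$. The next lemma adapts delayed Q-learning (Strehl et al. 2006).

**Lemma 2.** *Given $D$ and a state $z$, a model-free procedure reaches $z$ with probability at least $1/2$ within $O(mD^3\log(mD))$ steps.*

*Proof.* Put $k=\lceil2D^2\ln(80m^2D)\rceil$ and $M=20mkD$. Start with $Q=0$, and write $W(s)=\min_aQ(s,a)$ with $W(z)=0$. For at most $M$ steps, play a minimizing action and record the target $1+W(s')$. Whenever a pair completes a block of $k$ new targets, raise its entry to their mean minus $1/2$, if that is larger. Entries are rounded down to multiples of $1/(100D)$.

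Let $J(s)\le D$ be the least expected time from $s$ to $z$. There are at most $2mM/k=40m^2D$ possible blocks. By Hoeffding's inequality, with probability at least $1/2$, the mean of $J(s')$ in every block exceeds its expectation by at most $1/2$. On this event, induction gives $Q(i)\le1+\sum_tP_i(t)J(t)\le2D$ and $W\le J$.

Suppose that $z$ is not reached, and consider

$$\Sigma=\sum_{t<M}\big(1+W_t(s_{t+1})-W_t(s_t)\big).$$

Each $W(s)$ increases from $0$ to at most $D$, so telescoping gives $\Sigma\ge M-nD$.

On the other hand, $W_t(s_t)$ is the entry of the pair played, and this entry is constant during a block. A completed block contributes at most $k$ times the sum of $0.51$ and the rise of the entry. Unfinished blocks contribute at most $2m\cdot k\cdot2D$ in total. Hence $\Sigma\le0.51M+8mkD$. Together the two bounds give $0.49M\le9mkD$, which contradicts $M=20mkD$. $\square$

Repeating this procedure to reach and play each pair completes a sweep in $O(m^2D^3\log(mD))$ expected steps. Theorems 3 and 6 therefore hold for learners that only act and reset, with an expected number of steps that is also polynomial in $D$.
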